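# Coupling of quantile sample moments: An elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franguridi, Gafarov, and Wüthrich (2020) base their small sample expansions of instrumental variable quantile regression (IVQR) estimators on a coupling theorem. It states that a randomly weighted empirical process lies within $O(\log n/\sqrt n)$ of a process whose Hölder constants of every order below $1/2$ have expectations bounded uniformly in $n$. Their proof uses the Komlós–Major–Tusnády (KMT) approximation and path properties of Brownian motion. We prove the theorem in about a page, with explicit constants and without either tool. The approximating process is a linear interpolation of the empirical process itself, and the only probabilistic estimate needed follows from $e^x\le 1+x+x^2$ on $[-1,1]$. A coarser grid gives the modulus $\sqrt{r\log(e/r)}$ in expectation, which answers a question raised in that paper.

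**JEL Classification:** C21, C26.

**Keywords:** weighted empirical process, Hölder continuity, linear interpolation, KMT coupling, instrumental variable quantile regression.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) and its instrumental variable extension (Chernozhukov and Hansen, 2005, 2006) are standard tools for studying distributional effects. Their sample moments are step functions of the parameter, so higher order expansions cannot be obtained by differentiation. One needs instead a bound on the increments of an empirical process at data-dependent points.

Franguridi, Gafarov, and Wüthrich (2020, henceforth FGW) obtain such a bound from their Theorem 1. It splits the weighted empirical process into a Hölder continuous part and a uniformly small remainder, and it underlies all of their Bahadur–Kiefer remainder rates and equivalence results. Its proof rests on the strong approximation of Komlós, Major, and Tusnády (1975).

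This paper makes two contributions. First, we give a short, self-contained proof of that theorem under the original assumptions. Second, we sharpen its modulus of continuity.

**Coupling by interpolation.** We transform the outcome to a uniform variable and interpolate the empirical process linearly on a dyadic grid with about $n$ cells. The Hölder constant of the interpolant is bounded by a weighted sum of the largest cell increments at each dyadic level. The interpolation error is controlled by the largest number of observations in a cell. One elementary inequality bounds both quantities (see Theorem 1). The ingredients are classical, going back to Donsker (1952) and Ciesielski (1960); see also Marckert (2008). Our contribution is to show that they suffice for the whole theorem.

**Modulus of continuity.** FGW ask whether the modulus $r^{1/2-\gamma}$ in their expectation bound can be improved to $r^{1/2}$ times a logarithmic factor. Theorem 2 shows that it can, with the same remainder rate.

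**Outline.** Section 2 introduces the notation and explains the idea. Section 3 states the results and relates them to earlier work. Section 4 recovers the increment bound used in the IVQR expansions. Appendix A contains the entire proof of Theorem 1, and Appendix B proves Theorem 2.

## 2 Setup and background

### 2.1 The IVQR model

Observations are i.i.d. throughout. We write $\mathbb E_n$ for the sample average and $\mathbb G_n\triangleq\sqrt n(\mathbb E_n-\mathbb E)$. Given an outcome $Y$, regressors $W$, instruments $Z$, and a quantile level $\tau$, the IVQR parameter $\theta_0$ solves

$$
\mathbb E\big[(1\{Y\le W'\theta_0\}-\tau)Z\big]=0 .
$$

The non-smooth part of the centered sample moments is $B_n^\circ(\theta)\triangleq\mathbb G_n(Z1\{Y\le W'\theta\})$. When $W$ has finitely many directions, each coordinate of $B_n^\circ$ is a finite sum of processes of the form

$$
\mathbb Z_n(y,a)\triangleq\mathbb G_n\big(Z1\{Y\le y,\ A=a\}\big),\qquad y\in\mathbb R,\quad a\in\{0,1\},
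$$

where $Z$ is now a scalar and $A$ is binary (see Section 4).

### 2.2 Complications due to random weights

The KMT theorem concerns unweighted indicators. To apply it to $\mathbb Z_n$, FGW expand the positive and negative parts of $Z$ in binary, couple the process for each digit with its own Brownian bridge, and sum a truncated series of these bridges. The bridges serve only to supply regular paths. The next example suggests that the data already have the required regularity.

**Example 1 (Uniform outcome).** Let $Y$ be uniform on $[0,1]$ and let $Z=A=1$. The increment of $\mathbb Z_n(\cdot,1)$ over a short interval of length $h$ has standard deviation about $\sqrt h$, whereas a single jump has size $1/\sqrt n$. The jumps therefore dominate only at scales $h<1/n$. Interpolating on a grid of mesh about $1/n$ removes these scales.

This reasoning uses only upper bounds on variances and jumps, and bounded weights preserve both.

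## 3 Coupling with a Hölder continuous process

### 3.1 The coupling theorem

Let $\Psi(x)\triangleq x\log(1/x)$.

**Theorem 1** (FGW, Theorem 1). *Let $Z$ be a scalar with $|Z|<m<\infty$ a.s., and let $Y$ have a conditional density given $(Z,A)$ that is at most $\bar f$. For every $n\ge1$ and $a\in\{0,1\}$, there are zero mean processes $\mathbb Z(\cdot,a)$ and $R_n(\cdot,a)$ such that, a.s.,*

$$
\mathbb Z_n(y,a)=\mathbb Z(y,a)+R_n(y,a)\quad\text{for all }y\in\mathbb R. \tag{1}
$$

*The paths of $\mathbb Z(\cdot,a)$ are bounded and Lipschitz, hence Hölder continuous, and*

$$
\lim_{r\to0^+}\ \sup_{0<|y_2-y_1|<r}\frac{|\mathbb Z(y_2,a)-\mathbb Z(y_1,a)|}{\sqrt{\Psi(|y_2-y_1|)}}=0\quad\text{a.s.}, \tag{2}
$$

$$
\mathbb E\sup_{y_1\ne y_2}\frac{|\mathbb Z(y_2,a)-\mathbb Z(y_1,a)|}{|y_2-y_1|^{1/2-\gamma}}\le m\,\tilde c_\gamma\,\bar f^{\,1/2-\gamma}\quad\text{for all }\gamma\in(0,1/2), \tag{3}
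$$

$$
\mathbb E\sup_{y\in\mathbb R}|R_n(y,a)|\le 3m\,\frac{\log n+3}{\sqrt n}, \tag{4}
$$

*where $\tilde c_\gamma\triangleq2\sum_{j\ge0}(j+2)2^{-\gamma j}<\infty$.*

**Proof.** See Appendix A. ∎

Equations (1)–(4) correspond to (19)–(22) in FGW, with their upper bound $4\sqrt2\,m$ replaced by zero in (2). One process $\mathbb Z$ serves for all $\gamma$, and the constants depend on neither $n$ nor the distribution of the data. The power of $\bar f$ in (3) is the one derived in FGW's equation (102). It is the only power compatible with a change in the units of $Y$, and we read their (21) accordingly.

As in FGW, the process $\mathbb Z$ depends on $n$; their bridges and their truncation level both do. Their theorem does not assert that $\mathbb Z$ is Gaussian, and their construction leaves the joint law of the bridges unspecified. Our $\mathbb Z$ is a non-Gaussian function of the sample, so our argument proves their theorem without reproving the KMT theorem.

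### 3.2 Modulus of continuity

Let $\omega(r)\triangleq\sqrt{r\log(e/r)}$ for $0<r\le1$ and $\omega(r)\triangleq1$ for $r>1$. This function is nondecreasing. The following result answers the question that FGW pose after their Theorem 1.

**Theorem 2.** *Under the assumptions of Theorem 1, the zero mean processes in (1) can be chosen so that $\mathbb Z(\cdot,a)$ is Lipschitz and*

$$
\mathbb E\sup_{y_1\ne y_2}\frac{|\mathbb Z(y_2,a)-\mathbb Z(y_1,a)|}{\omega(\bar f|y_2-y_1|)}\le Cm,
\qquad
\mathbb E\sup_{y\in\mathbb R}|R_n(y,a)|\le18m\,\frac{\log n+2}{\sqrt n},
$$

*where $C$ is an absolute constant.*

**Proof.** See Appendix B. ∎

### 3.3 Comparison with the literature

The only earlier proof of Theorem 1 that we know of is FGW's, and their 2021 revision describes the same route. That proof has four steps and five auxiliary lemmas. It invokes the KMT theorem, Lévy's modulus of continuity theorem, and a moment bound for the Hölder constant of Brownian motion. Appendix A uses none of these results and does not decompose the weights.

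Each of our steps has a classical source.

- The closest antecedent is Marckert (2008). Following Donsker (1952), he interpolates the unweighted uniform empirical process on a grid of mesh $1/n$ and bounds the error by the largest cell count. He uses this to prove weak convergence and does not consider Hölder constants. Our Step 3 is a weighted version of his bound.
- Our Step 2 is the Faber–Schauder argument of Ciesielski (1960, 1961), written out in full. Hölder regularity of polygonal and smoothed processes was studied by Lamperti (1962) and Hamadouche (1998, 2000). Lo and Sow (2012) consider the Faber–Schauder coefficients of the uniform empirical process.
- Lemma A.1 is the usual Bernstein-type bound for a finite maximum (e.g., Boucheron et al., 2013, Chapter 2).

Increments of empirical processes can also be controlled by oscillation inequalities (Stute, 1982) or by local maximal inequalities under entropy conditions (van der Vaart and Wellner, 2011). Those results bound suprema over infinite classes and have substantial proofs of their own. Here a bound on finitely many sums is enough.

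## 4 Implications for small sample theory

FGW's Theorems 2–5 use the coupling only through their Lemma B.3, which bounds the increments of $B_n^\circ$. Their reduction to one dimension, combined with Theorem 1, gives that bound in finite sample form.

**Corollary 1.** *Let $\|Z\|<m$ and $0<\|W\|<m$ a.s., and let $W/\|W\|$ take values in a set of unit vectors $\{\tilde w_1,\dots,\tilde w_s\}$. Let the conditional density of $Y$ given $(W,Z)$ be at most $\bar f$. Fix $\gamma\in(0,1/2)$ and a coordinate $B$ of $B_n^\circ$. Then, a.s.,*

$$
|B(\theta)-B(\theta^*)|\le H_n\|\theta-\theta^*\|^{1/2-\gamma}+\rho_n\quad\text{for all }\theta,\theta^*,
$$

*where $H_n,\rho_n\ge0$ satisfy $\mathbb EH_n\le sm\tilde c_\gamma(m\bar f)^{1/2-\gamma}$ and $\mathbb E\rho_n\le6sm(\log n+3)/\sqrt n$.*

**Proof.** Let $\zeta$ be the relevant coordinate of $Z$, and put $\tilde Y\triangleq Y/\|W\|$ and $A^q\triangleq1\{W/\|W\|=\tilde w_q\}$. Then

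$$
B(\theta)=\sum_{q=1}^s\mathbb G_n\big(\zeta1\{\tilde Y\le\tilde w_q'\theta,\ A^q=1\}\big).
$$

The conditional density of $\tilde Y$ is at most $m\bar f$. Apply Theorem 1 to each summand and use $|\tilde w_q'(\theta-\theta^*)|\le\|\theta-\theta^*\|$. ∎

The inequality holds simultaneously for all parameter values, so it can be evaluated at any two estimators. Markov's inequality then gives FGW's Lemma B.3. Their expansions therefore require no strong approximation. Their bias formula does not rely on the coupling and is not examined here.

# Appendix

## A Coupling by interpolation, proofs

### A.1 Proof of Theorem 1

The argument has three steps and uses one lemma, proved in Section A.2.

The CDF $F$ of $Y$ is $\bar f$-Lipschitz, so $U\triangleq F(Y)$ is uniform on $[0,1]$. Let $\mathcal I_j$ be the partition of $(0,1]$ into $2^j$ left-open cells of length $2^{-j}$. For a function $\eta$ of the observation with $|\eta|\le1$, define

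$$
D_j(\eta)\triangleq\max_{I\in\mathcal I_j}\big|\mathbb G_n(\eta1\{U\in I\})\big| .
$$

Lemma A.1 shows that

$$
\mathbb ED_j(\eta)\le(j+2)2^{-j/2}\quad\text{whenever }2^j\le n. \tag{5}
$$

**Step 1 (construction).** Put $\xi\triangleq Z1\{A=a\}/m$ and $X(t)\triangleq\mathbb G_n(\xi1\{U\le t\})$ for $t\in[0,1]$. The indicators $1\{Y\le y\}$ and $1\{U\le F(y)\}$ agree for all $y$ unless $U$ is one of the countably many levels at which $F$ is flat. Hence, a.s., $\mathbb Z_n(y,a)=mX(F(y))$ for all $y$. Also, $X(0)=0$ a.s.

Let $X_j$ interpolate $X$ linearly between the multiples of $2^{-j}$. Take $J\triangleq\lfloor\log_2n\rfloor$ and set

$$
\mathbb Z(y,a)\triangleq mX_J(F(y)),\qquad R_n(y,a)\triangleq m(X-X_J)(F(y)). \tag{6}
$$

Then (1) holds. Both processes have zero mean, because $X_J(t)$ is a nonrandom convex combination of two values of $X$. The paths of $\mathbb Z$ are bounded and Lipschitz, which gives (2) since $r/\sqrt{\Psi(r)}\to0$ as $r\to0^+$.

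**Step 2 (Hölder constant).** Write $X_J=\sum_{j=0}^J\Delta_j$, where $\Delta_0(t)\triangleq tX(1)$ and $\Delta_j\triangleq X_j-X_{j-1}$ for $j\ge1$. For $j\geq1$ and $h=2^{-j}$, the function $\Delta_j$ is linear between consecutive multiples of $h$ and vanishes at the even multiples. At an odd multiple $t$ it equals

$$
\tfrac12\big[X(t)-X(t-h)\big]-\tfrac12\big[X(t+h)-X(t)\big].
$$

Thus $|\Delta_j|\le D_j(\xi)$, and $\Delta_j$ is $2^jD_j(\xi)$-Lipschitz. Both facts also hold for $j=0$. It follows that

$$
|X_J(t)-X_J(u)|\le2\sum_{j=0}^JD_j(\xi)\min\{1,2^j|t-u|\}. \tag{7}
$$

Since $\min\{1,x\}\le x^{1/2-\gamma}$ for $x\ge0$, inequality (5) yields

$$
\mathbb E\sup_{t\ne u}\frac{|X_J(t)-X_J(u)|}{|t-u|^{1/2-\gamma}}
\le2\sum_{j=0}^J2^{j(1/2-\gamma)}\,\mathbb ED_j(\xi)\le\tilde c_\gamma .
$$

As $F$ is $\bar f$-Lipschitz, this proves (3).

**Step 3 (remainder).** The difference $X-X_J$ vanishes at $0$. For $t\in I=(b,b+2^{-J}]\in\mathcal I_J$, put $p\triangleq2^J(t-b)\in(0,1]$. Then

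$$
X(t)-X_J(t)=\mathbb G_n\big(\xi\,(1\{U\le t\}-p)\,1\{U\in I\}\big).
$$

The argument of $\mathbb G_n$ is at most $1\{U\in I\}$ in absolute value, so

$$
|X(t)-X_J(t)|\le\sqrt n\,(\mathbb E_n+\mathbb E)1\{U\in I\}\le D_J(1)+2\sqrt n\,2^{-J}. \tag{8}
$$

The last expression does not depend on $t$. By (5), $2^{-J}<2/n$, and $J\le\log_2n$, its expectation is at most

$$
\frac{\sqrt2\,(J+2)+4}{\sqrt n}\le3\,\frac{\log n+3}{\sqrt n}.
$$

This proves (4). ∎

### A.2 Auxiliary lemma

**Lemma A.1.** *For $|\eta|\le1$, $j\ge0$, and $0<\lambda\le\sqrt n$,*

$$
\mathbb E\exp\big(\lambda D_j(\eta)\big)\le2^{j+1}\exp\big(\lambda^22^{-j}\big). \tag{9}
$$

*In particular, (5) holds.*

**Proof.** Fix a cell $I\in\mathcal I_j$ and a sign, and let $V\triangleq\pm\lambda n^{-1/2}\eta1\{U\in I\}$. Then $|V|\le1$ and $\mathbb EV^2\le\lambda^22^{-j}/n$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$
\mathbb Ee^V\le1+\mathbb EV+\mathbb EV^2\le\exp(\mathbb EV+\mathbb EV^2).
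$$

By independence of the observations,

$$
\mathbb E\exp\big(\pm\lambda\,\mathbb G_n(\eta1\{U\in I\})\big)=\big(\mathbb Ee^{V-\mathbb EV}\big)^n\le\exp\big(\lambda^22^{-j}\big).
$$

Summing over the $2^j$ cells and the two signs gives (9). If $2^j\le n$, take $\lambda=2^{j/2}$. Jensen's inequality then gives $2^{j/2}\,\mathbb ED_j(\eta)\le(j+1)\log2+1\le j+2$. ∎

## B Modulus of continuity, proof of Theorem 2

Use construction (6), now with $J$ the largest integer $J\ge0$ such that $(J+1)2^J\le n$. The conclusions of Step 1 and the pathwise bounds (7) and (8) hold for every $J$. Define

$$
w_j\triangleq\sqrt{(j+1)2^{-j}},\qquad K(\eta)\triangleq\max_{0\le j\le J}D_j(\eta)/w_j .
$$

**Step 1 (all levels at once).** For $j\le J$, we may apply (9) with $\lambda=(j+1)/w_j=\sqrt{(j+1)2^j}\le\sqrt n$. Since $x\le e^{(j+1)x}$ for all real $x$,

$$
\mathbb EK(\eta)-3\le\sum_{j=0}^J\mathbb E\exp\Big((j+1)\big(D_j(\eta)/w_j-3\big)\Big)\le\sum_{j\ge0}(2e^{-2})^{j+1}<1 .
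$$

Hence $\mathbb EK(\eta)\le4$.

**Step 2 (modulus).** Let $r=|t-u|\in(0,1]$, and choose the integer $\ell\ge0$ with $2^{-\ell-1}<r\le2^{-\ell}$. Then

$$
w_j\min\{1,2^jr\}\le w_\ell\,w_{|j-\ell|}\quad\text{for all }j\ge0 .
$$

For $j\le\ell$, this follows from $2^jr\le2^{j-\ell}$ and $j+1\le\ell+1$. For $j>\ell$, it follows from $j+1\le(\ell+1)(j-\ell+1)$. Moreover, $w_\ell^2\le2r(1+\log_2(1/r))\le4\omega(r)^2$. Therefore (7) gives

$$
|X_J(t)-X_J(u)|\le8K(\xi)\,\omega(r)\sum_{i\ge0}w_i .
$$

Since $F$ is $\bar f$-Lipschitz and $\omega$ is nondecreasing, the first bound of the theorem holds with $C=32\sum_{i\ge0}w_i<\infty$.

**Step 3 (remainder).** The definition of $J$ gives $w_J\le\sqrt n\,2^{-J}$, $n<(J+2)2^{J+1}$, and $J\le\log_2n$. By (8),

$$
\mathbb E\sup_t|X(t)-X_J(t)|\le\big(\mathbb EK(1)+2\big)\sqrt n\,2^{-J}\le\frac{12(J+2)}{\sqrt n}\le18\,\frac{\log n+2}{\sqrt n}.
$$

Multiplying by $m$ gives the second bound. ∎
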